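# On Upward and Downward Corruptions in Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimization of a function with bounded norm in a Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) from adversarially corrupted samples. The known lower bound for this problem comes from an adversary that pushes a peak down. We ask what remains of it when the adversary can only, or mostly, push values up. We determine the minimax cumulative regret up to logarithmic factors, jointly in the time horizon, the total corruption, its downward part, and the error probability. For $\nu\le2$, upward corruption of total size $C$ only adds $C$ to the regret, as it does with finitely many arms. For $\nu>2$ this fails, and a new polynomial term appears. When the budgets and the error probability are unknown, a one-parameter family of deterministic algorithms attains all achievable guarantees up to logarithmic factors. For the squared exponential kernel, an essentially additive cost for unknown upward corruption is achievable if and only if the dimension is at most two.

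## 1 Introduction

Gaussian process (GP) bandit algorithms use smoothness to infer a function's values at points they have not sampled, so a corrupted sample can mislead them about a whole region. Bogunovic et al. (2020) introduced a model in which the corruptions have total size at most $C$. Cai and Scarlett (2021) showed that deterministic algorithms then incur regret $\Omega(C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}})$ over $T$ rounds, for the Matérn-$\nu$ kernel in dimension $d$.

Their adversary hides the optimum by pushing it down. Many sources of corruption act in the other direction: fraudulent clicks, paid reviews and leaked test data all make an option look better than it is. With finitely many arms, such corruption adds only $O(C)$ to the regret of the upper confidence bound algorithm (Feng et al., 2020), because raising a sample cannot invalidate an upper bound. We ask whether the same holds for GP bandits.

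Our contributions are as follows:

- We give the downward corruption its own budget $C_-\le C$, and find the minimax regret up to logarithmic factors. With noise and $C_-=0$, the cost of corruption is additive if and only if $\nu\le2$. For $\nu>2$, an adversary can hide a peak without lowering any sample, by filling in the valley around it.
- We characterize the guarantees that one algorithm can give simultaneously for all $C$, $C_-$ and error probabilities.
- For the squared exponential (SE) kernel with unknown upward corruption, we show that regret $\sqrt T+C$ is attainable up to arbitrarily small powers of $T$ if and only if $d\le2$.

Earlier work is discussed alongside each result, and in more detail in Appendix A.

## 2 Problem Setup

### 2.1 Corrupted Samples with Two Budgets

Let $D=[0,1]^d$, and let $\mathcal F_k(B)$ be the set of functions on $D$ with RKHS norm $\|f\|_k\le B$. Unless stated otherwise, $k$ is the Matérn kernel with smoothness $\nu>0$, length-scale $l$ and $k(x,x)=1$. In particular $|f|\le B$. We write $f^*=f(x^*)=\max_Df$ and $\Delta=f^*-f$.

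In round $t$, the algorithm selects $x_t\in D$, possibly at random. An adversary who knows $f$, the past and $x_t$ then selects $c_t\in\mathbb R$. The algorithm observes

$$\tilde y_t=f(x_t)+z_t+c_t,$$

where the $z_t\sim N(0,\sigma^2)$ are independent. By rescaling, we take $\sigma\in\{0,1\}$. With $(c)_\pm=\max\{\pm c,0\}$, the adversary must satisfy

$$\sum_{t=1}^T|c_t|\le C,\qquad\sum_{t=1}^T(c_t)_-\le C_-.$$

The cumulative regret is $R_T=\sum_t\Delta(x_t)$.

For deterministic algorithms and $C_-=C$, this is the setting of Cai and Scarlett (2021, Thm. 3). They also bound each $|c_t|$ by a constant. Our upper bounds do not need this restriction, and our lower bounds respect it after a change of constants.

For a given algorithm, let $\mathrm{Reg}(C,C_-,\delta)$ be the least $r$ such that $\mathbb P[R_T>r]\le\delta$ for every $f\in\mathcal F_k(B)$ and every such adversary. Set $\lambda=\sigma^2\log\frac1\delta$. Throughout, $T\ge3$, and we call $(C,C_-,\delta)$ *admissible* if

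$$0\le C_-\le C,\qquad 0<\delta\le\tfrac18,\qquad C+\lambda\le T,\qquad C_-+\lambda\ge1.$$

The last condition always holds when there is noise. Implied constants may depend on $(d,l,\nu,B)$, and $O^*(\cdot)$ hides a dimension-independent power of $\log T$.

### 2.2 Reference Rates

Our results are expressed using

$$R^{\rm std}=\lambda^{\frac{\nu}{2\nu+d}}T^{\frac{\nu+d}{2\nu+d}},\qquad R^{\rm cor}=C^{\frac{\nu}{\nu+d}}T^{\frac{d}{\nu+d}},\qquad\alpha=\min\{\nu,2\},\qquad\mu=\frac{d(\nu-\alpha)}{\nu(d+4)}.$$

**Existing bounds.** Without corruption, the regret is $\Omega(R^{\rm std})$ (Scarlett et al., 2017; Cai and Scarlett, 2021). When $C_-=C$, it is also $\Omega(R^{\rm cor})$. The GP upper bounds that we know of do not depend on the signs of the corruptions, so they cannot go below $R^{\rm std}+R^{\rm cor}$. Table 1 compares these rates with ours.

| Setting | Lower bound with unrestricted signs | Minimax regret, up to logarithms |
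|---|---|---|
| Noisy, $C_-=0$, $\nu\le2$ | $R^{\rm std}+R^{\rm cor}$ | $R^{\rm std}+C$ |
| Noisy, $C_-=0$, $\nu>2$ | $R^{\rm std}+R^{\rm cor}$ | $R^{\rm std}+C+(R^{\rm std})^{1-\mu}(R^{\rm cor})^\mu$ |
| Noiseless, $C_-\ge1$ | $R^{\rm cor}$ | $C+(C_-/C)^{\frac{\alpha}{\alpha+d}}R^{\rm cor}$ |

*Table 1: Special cases of Theorem 1.*

## 3 Main Results

### 3.1 Matérn Kernel – Known Budgets

**Theorem 1** *(Minimax Regret – Known Budgets).* For admissible $(C,C_-,\delta)$, let

$$\Phi=R^{\rm std}+\Big(\frac{C_-}{C}\Big)^{\frac{\alpha}{\alpha+d}}R^{\rm cor}+(R^{\rm std})^{1-\mu}(R^{\rm cor})^{\mu},\tag{1}$$

where the middle term is zero if $C_-=0$. Every algorithm has $\mathrm{Reg}(C,C_-,\delta)=\Omega(C+\Phi)$. Some deterministic algorithm has $\mathrm{Reg}(C,C_-,\delta)\le C+O^*(\Phi)$.

For $\nu\le2$, the quantity $\Phi$ has order $R^{\rm std}+C_-^{\frac{\nu}{\nu+d}}T^{\frac d{\nu+d}}$. The joint dependence on corruption and time is then entirely due to the downward part.

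For $\nu>2$, upward corruption has two further effects. It makes a given downward budget more damaging, through the second term of (1). It also makes the noise more damaging, through the third.

For example, take $\nu=d=4$, $\sigma=1$ and constant $\delta$. Unrestricted corruption gives regret $T^{2/3}+\sqrt{CT}$, whereas upward corruption gives

$$T^{2/3}+C^{1/8}T^{5/8}+C.\tag{2}$$

The middle term dominates for $T^{1/3}\ll C\ll T^{5/7}$.

### 3.2 Matérn Kernel – Unknown Budgets

An algorithm that does not know the budgets must decide how much regret $R\ge1$ to accept when nothing is corrupted. This choice determines the height of the peaks that can be hidden from it. For $h\in(0,1]$, define

$$\rho(h)=\begin{cases}h&\nu\le2,\\ \max\big\{h,\min\{1,(Ch^2/R)^{\frac1{d+2}}\}\big\}&\nu>2,\end{cases}\qquad E(h)=h^2\rho(h)^{\nu-2}.$$

The function $E$ increases continuously from $0$ to $1$. Let $h_R$ be the largest $h\in(0,1]$ satisfying

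$$Rh^d\le C_-+\frac{\lambda}{E(h)},\tag{3}$$

and set $\epsilon_R=E(h_R)$. This quantity depends on $(C,C_-,\delta)$.

To interpret it, consider a parabolic cap of radius $h$ and height $\epsilon$, which continues down into a valley of radius $\rho$ and depth $\epsilon\rho^2/h^2$. The norm constraint allows depth $\rho^\nu$, giving $\epsilon=h^2\rho^{\nu-2}$. The algorithm can afford $R/\epsilon$ samples at points that look $\epsilon$-suboptimal, so filling in the valley costs about $R\rho^{d+2}/h^2$. The cap can either be flattened, at a cost of $Rh^d$, or left in place, where it contributes KL divergence $Rh^d\epsilon$.

**Theorem 2** *(Lower Bound – Unknown Budgets).* Let $R\ge1$. Suppose that, without corruption, an algorithm has $\mathbb P[R_T\le R]\ge\frac34$ for every $f\in\mathcal F_k(B)$. Then, for every admissible triple,

$$\mathrm{Reg}(C,C_-,\delta)=\Omega(C+T\epsilon_R).$$

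**Theorem 3** *(Upper Bound – Unknown Budgets).* For each $R\in[1,T]$, there is a deterministic algorithm, not depending on $(C,C_-,\delta)$, such that for every admissible triple,

$$\mathrm{Reg}(C,C_-,\delta)\le C+O\big(T\epsilon_R+R\log^4T\big).$$

When $\nu=2$, the term $T\epsilon_R$ is multiplied by $\sqrt{\log T}$.

Given any algorithm, take $R$ to be the worst-case $\frac34$-quantile of its uncorrupted regret, clipped to $[1,T]$. The algorithm of Theorem 3 is then at least as good, up to logarithmic factors, at all admissible triples at once.

For $C_-=0$, $\nu>2$ and $\lambda\le R$, solving (3) on each branch of $\rho(\cdot)$ gives

$$\epsilon_R=\max\Bigg\{\Big(\frac\lambda R\Big)^{\frac\nu{\nu+d}},\ \min\bigg\{\Big(\frac\lambda R\Big)^{\frac2{d+2}},\ \Big[\Big(\frac\lambda R\Big)^{2(\nu+d)}\Big(\frac CR\Big)^{d(\nu-2)}\Big]^{\frac1{2\nu+d^2+4d}}\bigg\}\Bigg\}.\tag{4}$$

For $\nu\le2$, only the first term is present. We note three consequences.

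- For $\nu\le2$, not knowing the upward budget costs only logarithmic factors. For $\nu>2$, the cost can be polynomial. In example (2), insisting on uncorrupted regret $O^*(T^{2/3})$ changes the middle term to $C^{1/5}T^{3/5}$.
- For constant $\delta$, one algorithm has near-optimal uncorrupted regret and also sublinear regret for every upward budget $C=o(T)$. In contrast, $C_-\ge R$ gives $\epsilon_R=1$ and hence linear regret, as in linear bandits (Bogunovic et al., 2021).
- With $C=0$, an algorithm tuned for constant $\delta$ has dependence $(\log\frac1\delta)^{\frac\nu{\nu+d}}$, rather than the $(\log\frac1\delta)^{\frac\nu{2\nu+d}}$ available when $\delta$ is known. A finite-armed analogue appears in Lattimore and Szepesvári (2020, Ch. 17).

### 3.3 SE Kernel – Unknown Upward Budget

**Theorem 4** *(Upward Corruption – SE Kernel).* Let $k(x,x')=\exp(-\|x-x'\|^2/(2l^2))$, $\sigma=1$, $C_-=0$, $\delta=\frac18$ and $R\in[\sqrt T,T]$, with $T$ exceeding a suitable constant. Define

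$$\epsilon_R^{\rm SE}=\min\big\{R^{-1}(C/R)^{d/2},\ R^{-2/(d+2)}\big\}.$$

1. Any algorithm satisfying the hypothesis of Theorem 2 has $\mathrm{Reg}=\Omega(C+T\epsilon_R^{\rm SE})$, for all admissible $C$ such that $C/R$ exceeds a suitable constant.
2. For each fixed $\omega>0$, one deterministic algorithm has $\mathrm{Reg}\le C+O\big(T^\omega(R+T\epsilon_R^{\rm SE})\big)$ for all admissible $C$.

Consequently, a guarantee $O(T^\omega(\sqrt T+C))$ for all $C$ simultaneously is attainable for every $\omega>0$ if and only if $d\le2$.

The restriction on $C/R$ in the first part is harmless, since $T\epsilon_R^{\rm SE}=O(R)$ when $C=O(R)$. The proof is in Appendix D.

## 4 Mathematical Analysis and Proofs

We prove Theorems 2 and 3 here. Theorem 1 follows from them by solving $R=T\epsilon_R$, which is done in Appendix C.

### 4.1 Preliminaries

The Matérn RKHS on $D$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Ch. 10). Multiplication by a fixed Schwartz function is bounded on this space. A change of variables in the Fourier transform gives, for fixed smooth compactly supported $g$ and $\rho\le1$,

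$$\big\|g\big((\cdot-u)/\rho\big)\big\|_k=O(\rho^{-\nu}).\tag{5}$$

Let $p$ be the number of monomials in $d$ variables of degree at most $\lfloor\nu\rfloor$. Let $\phi(v)\in\mathbb R^p$ list these monomials divided by $\sqrt p$, so that $\|\phi\|\le1$ on $[0,1]^d$. Set $L=2^{p+4}$.

A *remainder* is a function $e\in C^2(\mathbb R^d)$ whose partial derivatives of orders $0$, $1$ and $2$ are bounded by $1$ in absolute value on $[0,1]^d$. The following standard approximation result is proved in Appendix B.

**Lemma 1** *(Local Approximation).* There is $A\ge L$, with $A=O(1)$ for $\nu\ne2$ and $A=O(\sqrt{\log T})$ for $\nu=2$, such that the following hold for every $f\in\mathcal F_k(B)$ and every cube $Q=x_0+\rho[0,1]^d\subseteq D$ with $\rho\ge1/T$.

1. If $\nu>2$, then $\Delta(x_0+\rho v)=A\rho^\nu\big(\langle\theta,\phi(v)\rangle+e(v)\big)$ on $[0,1]^d$, for some remainder $e$ and some $\theta$ with $\|\theta\|\le\rho^{-\nu}$.
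2. If $\nu\le2$ and $x^*\in Q$, then some vertex $x$ of $Q$ has $\Delta(x)\le A\rho^\nu$.

For $\nu>2$, our algorithm confines $\theta$ to an ellipsoid $\{\theta^\top V\theta\le1\}$. The corresponding uncertainty at $v$ is the *width*

$$W_V(v)=\sqrt{1+\phi(v)^\top V^{-1}\phi(v)}.$$

The next lemma provides a small set containing a point whose suboptimality is a small fraction of its width. The size bound does not depend on how ill-conditioned $V$ is.

**Lemma 2** *(Nets Relative to an Ellipsoid).* There is a constant $N_0\ge2^d$ with the following property. For every positive definite $V$ and $\eta\in(0,1]$, there is a set $S(V,\eta)\subseteq[0,1]^d$ of size at most $N_0\eta^{-d/2}$ such that, whenever

$$g=\langle\theta,\phi\rangle+e,\qquad\theta^\top V\theta\le1,\qquad e\text{ is a remainder},\qquad\min_{[0,1]^d}g=0,$$

some $v\in S(V,\eta)$ satisfies $g(v)\le\eta W_V(v)$.

*Proof.* Consider

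$$X=\big\{(v,y,s):\ v\in[0,1]^d,\ s>0,\ y=sV^{-1/2}\phi(v),\ s^2+\|y\|^2=1\big\}.$$

On this set $s=1/W_V(v)$, so $X$ is a graph over $[0,1]^d$. It is a $d$-dimensional semialgebraic subset of $[-1,1]^{d+p+1}$. The number and degrees of its defining polynomials do not depend on $V$.

By the Yomdin–Gromov lemma (Lemma 6 in Appendix A), $X$ is covered by the images of $O(1)$ maps $w\mapsto(v(w),y(w),s(w))$ from $(0,1)^d$ into $X$, with derivatives of order at most two bounded by a constant. For each such map, the function

$$G(w)=\frac{g(v(w))}{W_V(v(w))}=\langle V^{1/2}\theta,y(w)\rangle+s(w)\,e(v(w))$$

is nonnegative. By the chain rule, its Hessian has norm at most a constant $K\ge1$ that does not depend on $(V,\theta,e)$.

For one of the maps, $G$ vanishes at some $w^*\in(0,1)^d$. This is an interior minimum, so $\nabla G(w^*)=0$ and $G(w)\le\frac K2\|w-w^*\|^2$.

Divide $(0,1)^d$ into $\lceil\sqrt{Kd/\eta}\rceil^d$ equal cubes. Let $S(V,\eta)$ consist of the points $v(w)$, over all the maps and all cube centers $w$. The center nearest to $w^*$ has $G(w)\le\eta$. ∎

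### 4.2 Lower Bound – Hiding a Peak

Let $q(x)=x_1\exp(-\|x\|^2/(2l^2))$, where $x_1$ here denotes the first coordinate. This function has finite norm for both kernels. On $D$ it satisfies $0\le q\le1$ and $q(0)=0$. Let $U=\{u\in D:u_1\ge\frac12\}$ and $q_0=\min_Uq>0$.

Fix $\epsilon>0$ and $0<h\le\rho$. Let $\chi$ be a measurable function with values in $[0,1]$, such that $\chi(0)=1$ and $\chi$ vanishes outside the closed unit ball. For $u\in U$, define

$$f_0=-\epsilon q,\qquad\varphi_u(x)=2\epsilon q(x)\Big(1-\frac{\|x-u\|^2}{h^2}\Big)\chi\Big(\frac{x-u}\rho\Big),\qquad f_u=f_0+\varphi_u.\tag{6}$$

Then $f_u(u)\ge q_0\epsilon$, and $f_u(x)\le0$ whenever $\|x-u\|\ge h$. Under $f_0$, sampling $x$ incurs regret $\epsilon q(x)$.

**Lemma 3** *(Hiding a Peak).* Let $\kappa=2^{-d-7}$. Suppose that $f_0$ and all the $f_u$ lie in $\mathcal F_k(B)$, and that

$$h^d\le\kappa,\qquad Rh^d\le\kappa\max\{C_-,\lambda/\epsilon\},\qquad\text{and either }\rho=h\text{ or }R\rho^{d+2}\le\kappa Ch^2.\tag{7}$$

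Then every algorithm satisfying the hypothesis of Theorem 2 has $\mathrm{Reg}(C,C_-,\delta)\ge q_0\epsilon T/2$.

*Proof.* We distinguish two cases. If $C_-\ge\lambda/\epsilon$ (the *flattening case*), set $\psi_u=0$. Otherwise (the *noise case*, in which $\sigma=1$), set $\psi_u=(\varphi_u)_+$.

Under $f_u$, the adversary plays $c_t=\psi_u(x_t)-\varphi_u(x_t)$ until doing so would exceed a budget, and plays zero from then on. While it is active, the observations have mean $f_0(x_t)+\psi_u(x_t)$. In the noise case, every $c_t$ is nonnegative.

Let $\tau$ be the largest $t\le T$ such that $\sum_{s\le t}\epsilon q(x_s)\le R$. Whether $t\le\tau$ is determined by the first $t$ selected points. Draw $u$ uniformly from $U$, and consider two joint laws of $u$ and the algorithm's history:

- Under $\mathbb P_0$, the observations are uncorrupted samples of $f_0$. The history is independent of $u$, and $\mathbb P_0[\tau=T]\ge\frac34$.
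- Under $\mathbb P_1$, the $t$-th observation is $f_0(x_t)+\psi_u(x_t)\mathbf 1\{t\le\tau\}+z_t$.

For fixed $x$, the probability that $\|x-u\|\le r$ is at most $2^{d+1}r^d$. In addition,

$$(\varphi_u(x))_+\le2\epsilon q(x)\mathbf 1\{\|x-u\|<h\},\qquad(\varphi_u(x))_-\le2\epsilon q(x)\frac{\rho^2}{h^2}\mathbf 1\{\|x-u\|\le\rho\},$$

and $(\varphi_u)_-=0$ if $\rho=h$. Hence, for any fixed sequence of points, (7) gives

$$\mathbb E_u\sum_{t\le\tau}(\varphi_u(x_t))_+\le\frac{\max\{C_-,\lambda/\epsilon\}}{32},\qquad\mathbb E_u\sum_{t\le\tau}(\varphi_u(x_t))_-\le\frac C{32}.\tag{8}$$

Similarly, the expected number of rounds with $\|x_t-u\|<h$ is at most $T/64$.

Let $\mathcal A$ be the event that all of the following hold:

- $\tau=T$;
- $\sum_t(\varphi_u(x_t))_-\le C/2$;
- in the flattening case, $\sum_t(\varphi_u(x_t))_+\le C_-/2$;
- at most $T/2$ rounds have $\|x_t-u\|<h$.

By Markov's inequality, $\mathbb P_0[\mathcal A]\ge\frac34\big(1-\frac1{16}-\frac1{16}-\frac1{32}\big)>\frac12$.

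In the flattening case, $\mathbb P_1=\mathbb P_0$, so $\mathbb P_1[\mathcal A]>\delta$. In the noise case, the chain rule for KL divergence, the bound $\psi_u\le2\epsilon$ and (8) give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\mathbb E_0\sum_{t\le\tau}\psi_u(x_t)^2\le\frac\lambda{32}.$$

By data processing, the left side is at least $\frac12\log\frac1{\mathbb P_1[\mathcal A]}-\log2$. Thus $\mathbb P_1[\mathcal A]\ge\delta^{1/16}/4>\delta$, using $\delta\le\frac18$.

Finally, couple the run under $\mathbb P_1$ with the actual corrupted run on $f_u$, using the same noise and internal randomness. On $\mathcal A$, we have $\tau=T$ and neither budget is exceeded, so the two runs coincide. On this event the regret is at least $q_0\epsilon T/2$. Some fixed $u$ therefore yields this regret with probability greater than $\delta$. ∎

**Proof of Theorem 2.** Take $\chi$ to be a fixed smooth bump function. With $s=(\kappa/2)^{1/d}$ and a constant $c\in(0,1]$, set

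$$h=s\,h_R,\qquad\rho=s\,\rho(h_R),\qquad\epsilon=c\,\epsilon_R.$$

The first condition in (7) holds because $h_R\le1$, and the second follows from (3). For the third, if $\rho(h_R)>h_R$, then $R\rho(h_R)^{d+2}\le Ch_R^2$ by definition.

Applying (5) to $\chi(v)$ and to $\|v\|^2\chi(v)$ gives

$$\|f_0\|_k+\|\varphi_u\|_k=O\big(\epsilon\rho^{2-\nu}h^{-2}\big)=O(c).$$

For small enough $c$, Lemma 3 therefore applies and gives $\mathrm{Reg}=\Omega(T\epsilon_R)$.

It remains to prove $\mathrm{Reg}=\Omega(C)$, which holds for every algorithm. For a small constant $c'\le1$, the functions $-c'q(x)$ and $-c'q(\mathbf 1-x)$ lie in $\mathcal F_k(B)$ and have maximum zero. At every point, their two instantaneous regrets sum to at least $c'e^{-d/(2l^2)}$.

Let the adversary raise the function value to zero in the first $\lfloor C\rfloor$ rounds. The first $\min\{T,\lfloor C\rfloor+1\}\ge C$ selected points then have the same law under both functions. One of the two thus gives regret $\Omega(C)$ with probability at least $\frac12$. ∎

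### 4.3 Upper Bound – The Algorithm

The algorithm runs one index policy on a changing collection of arms. It uses a separate sample average for each arm, so raising a sample can only raise that arm's index. Smoothness beyond order two is used to decide where the arms are placed.

**Scales and cells.** A *scale* is a pair $(h,\rho)$ of integer powers of two such that $h\le\rho\le1$ and $Rh^d\ge1$. For $\nu\le2$, we also require $\rho=h$. Since $h\ge1/T$, there are $O(\log^2T)$ scales. Each scale has parameters

$$\eta=\frac{h^2}{L\rho^2},\qquad\beta=\eta A\rho^\nu=\frac ALh^2\rho^{\nu-2},\qquad b=2Rh^d\log T,\qquad N=N_0\eta^{-d/2}.$$

It divides $D$ into $\rho^{-d}$ closed cubes of side $\rho$, called *cells*.

**Arms.** Each cell proceeds in *epochs*. During an epoch it owns at most $N$ arms, and arm $i$ has a location $a_i$ and a width $W_i$.

- For $\nu\le2$, the arms are the vertices of the cell, each with width $L$.
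- For $\nu>2$, the cell $x_0+\rho[0,1]^d$ stores a matrix $V$, initially $\rho^{2\nu}I$. It has one arm for each $v_i\in S(V,\eta)$, with $a_i=x_0+\rho v_i$ and $W_i=W_V(v_i)$.

Arms from different cells or epochs are distinct and share no data, even if their locations agree. An arm is *wide* if $W_i>L$.

**Selection.** Let $n_i$ be the number of plays of arm $i$, and $\bar y_i$ the average of its observations. In each round, play a current arm, from any cell of any scale, that maximizes

$$I_i=\bar y_i+\frac b{n_i}+\beta(W_i-L).\tag{9}$$

Here $b$ and $\beta$ belong to the arm's own scale, $I_i=\infty$ if $n_i=0$, and ties are broken by a fixed rule.

**Ending an epoch.** After a play in a cell, compute $m_i=(n_i-1)_+$ for its arms, and $Z=\sum_{i\text{ wide}}m_iW_i$. If $\beta Z\ge4bN$, discard the cell's arms and start a new epoch with the matrix

$$V'=\frac12V+\frac L8\sum_{i\text{ wide}}\pi_i\frac{\phi(v_i)\phi(v_i)^\top}{W_i^2},\qquad\pi_i=\frac{m_iW_i}Z.\tag{10}$$

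This update uses only play counts. Arms that the index policy keeps choosing must on average be nearly optimal, and this constrains the polynomial part of $\Delta$.

If $\nu\le2$ or $\rho=1$, there are no wide arms, and the first epoch never ends.

### 4.4 Upper Bound – Analysis

**Lemma 4** *(Few Epochs).* Whatever the observations, each cell has $O(\log T)$ epochs.

*Proof.* Write (10) as $V'=\frac12V^{1/2}\big(I+\frac L4M\big)V^{1/2}$. The matrix $M$ is positive semidefinite, with trace $\sum_i\pi_i(1-W_i^{-2})\ge\frac12$. Hence

$$\det V'\ge2^{-p}(1+L/8)\det V\ge2\det V.$$

We also have $\|V'\|\le\frac12\|V\|+\frac1{8L}$, so $\|V\|\le1$ and $\det V\le1$ at all times. The initial determinant is $\rho^{2\nu p}\ge T^{-2\nu p}$. ∎

**A distinguished scale.** Fix $f$, an admissible triple and an adversary. If $h_R=1$, then $\epsilon_R=1$, and Theorem 3 follows from $R_T\le2BT$. Otherwise (3) is an equality at $h_R$, and in particular $Rh_R^d\ge C_-+\lambda\ge1$.

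Round $h_R$ and $\rho(h_R)$ up to powers of two. This gives a scale, whose parameters we mark with a star. It satisfies

$$\epsilon_R\le\beta_*\le2^\nu\frac AL\epsilon_R,\qquad Rh_*^d\ge C_-+\frac\lambda{\beta_*}.\tag{11}$$

If $\nu>2$ and $\rho_*<1$, then the definition of $\rho(h_R)$ also gives

$$Ch_*^2/\rho_*^2\le4R\rho_*^d\le2b_*N_*.\tag{12}$$

**The noise.** Let $\zeta=\sigma^2\log(4T^2/\delta)$, and note that $\zeta\le3\lambda\log T$. Let $S_{i,n}$ be the sum of the noise over the first $n$ plays of arm $i$. With probability at least $1-\delta$, both of the following hold:

- **(N1)** $|S_{i,n}|\le\sqrt{2n\zeta}$ whenever arm $i$ is played at least $n$ times.
- **(N2)** For every set of $j\ge1$ rounds, the sum of the noise over that set has absolute value at most $\sqrt{2j\log\binom Tj}+\sqrt{2j\zeta}$.

This is trivial for $\sigma=0$. For $\sigma=1$, number the arms in order of first play. Each sum in (N1) consists of at most $n$ predictably selected noise terms, so it is sub-Gaussian with variance proxy $n$. A union bound over $T^2$ pairs gives failure probability at most $\delta/2$. For (N2), a union bound over all sets gives at most $2Te^{-\zeta}\le\delta/2$.

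We assume both properties from now on. By (11), we have $b_*\ge C_-+\zeta/(2\beta_*)$. Hence, for all $n$,

$$\sqrt{2n\zeta}\le n\beta_*+\frac\zeta{2\beta_*}\le n\beta_*+b_*-C_-.\tag{13}$$

**Lemma 5** *(Optimism).* In every round, the selected arm has index at least $f^*-(L+1)\beta_*$.

Before proving this, we record a consequence. Suppose that the bound holds when an arm $i$, of any scale, is played for the $(m+1)$-th time. Let $C_{i,m}$ be the total upward corruption over its first $m$ plays. Multiplying (9) by $m$ gives

$$m\Delta(a_i)\le C_{i,m}+S_{i,m}+b+m\beta(W_i-L)+m(L+1)\beta_*.\tag{14}$$

This inequality is also trivially true for $m=0$.

*Proof of Lemma 5.* Let $Q$ be a cell of the starred scale that contains $x^*$. We consider only its arms, and drop the stars within this proof.

By (N1), (13) and the downward budget, each arm of $Q$ satisfies

$$I_i\ge f(a_i)-\beta+\beta(W_i-L).$$

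It therefore suffices to show that $Q$ always has an arm with $\Delta(a_i)\le\beta W_i$. For $\nu\le2$, this is the second part of Lemma 1.

For $\nu>2$, use Lemma 1 to write

$$g(v)=\frac{\Delta(x_0+\rho v)}{A\rho^\nu}=\langle\theta,\phi(v)\rangle+e(v).$$

Since $\min g=0$, Lemma 2 supplies the required arm whenever $\theta^\top V\theta\le1$. This condition holds initially. We show by induction that each update preserves it.

Suppose that it has held so far and that an epoch of $Q$ ends, which implies $\rho<1$. The index bound has held in every round so far, so (14) applies with $m=m_i$. By (N1) and (13), each wide arm satisfies

$$m_i\Delta(a_i)\le C_{i,m_i}+2b+m_i\beta(W_i+2)\le C_{i,m_i}+2b+2\beta m_iW_i.$$

Sum over the wide arms and divide by $A\rho^\nu Z=\beta Z/\eta\ge4bN/\eta$. This gives

$$\sum_i\pi_i\frac{g(v_i)}{W_i}\le\frac{\eta(C+2bN)}{4bN}+2\eta\le\frac3L,$$

where we used $\eta\le1/L$, and $\eta C\le2bN/L$ from (12).

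Next, $|\langle\theta,\phi(v_i)\rangle|$ is at most $W_i$ by the Cauchy–Schwarz inequality. It is also at most $g(v_i)+1$, because $g\ge0$ and $|e|\le1$. Using both bounds and $W_i>L$,

$$\sum_i\pi_i\frac{\langle\theta,\phi(v_i)\rangle^2}{W_i^2}\le\sum_i\pi_i\frac{g(v_i)+1}{W_i}\le\frac4L.$$

Substituting into (10) gives $\theta^\top V'\theta\le\frac12+\frac12=1$. ∎

**Proof of Theorem 3.** Consider any nonempty epoch of any cell, whether or not it has ended by time $T$. Mark its final play as *exceptional*. Among its remaining plays, also mark the last play of each arm as exceptional. At most $N+1$ plays are marked, and we call the others *ordinary*.

The numbers of ordinary plays of the arms equal the values of $m_i$ just before the epoch's final play. The epoch had not ended at that point, so $\beta\sum_{i\text{ wide}}m_iW_i<4bN$. For arms that are not wide, the term $m\beta(W_i-L)$ in (14) is nonpositive.

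Summing (14) over all arms and epochs, we obtain

$$\sum_{t\text{ ordinary}}\Delta(x_t)\le C+\sum_{t\text{ ordinary}}z_t+(L+1)\beta_*T+\sum_{\text{epochs}}5bN.\tag{15}$$

At each scale, $\rho^{-d}N=O(h^{-d})=O(R)$ and $\rho^{-d}bN=O(R\log T)$. By Lemma 4 and the number of scales, the last sum in (15) is $O(R\log^4T)$. Likewise, the number $F$ of exceptional rounds is $O(R\log^3T)$. These rounds incur regret at most $2BF$.

Applying (N2) to the set of all rounds and to the set of exceptional rounds, and then using (13),

$$\sum_{t\text{ ordinary}}z_t\le2\sqrt{2T\zeta}+F\sqrt{2\log T}\le2T\beta_*+2b_*+F\sqrt{2\log T}.$$

Altogether, $R_T\le C+(L+3)\beta_*T+O(R\log^4T)$. The theorem follows from (11) and the bound on $A$ in Lemma 1. ∎

### 4.5 Comparison of Proof Techniques

Both proofs build on known ideas, and we indicate here what is borrowed and what is added.

- The lower bound averages the corruption cost over the location of a peak, as Cai and Scarlett (2021) do, and uses the scaled bumps of Bull (2011). Using uncorrupted regret to limit exploration is also a known device (e.g., Bogunovic et al., 2021). The new element is the perturbation (6). For $\nu>2$, it can be positive on a polynomially smaller ball than a nonnegative bump of the same height and norm.
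- The threshold $\nu=2$ is related to the classical fact that positive approximation operators saturate at second order (Korovkin, 1960). Higher-order estimates need negative weights, through which raising a sample lowers an estimate.
- The algorithm uses local polynomial models (Liu et al., 2021), determinant-based counting of updates (Abbasi-Yadkori et al., 2011), and unequal index penalties (Lattimore, 2015). The exponent $d/2$ in Lemma 2 is familiar from polytope approximation (Dudley, 1974). The new elements are the nets of Lemma 2 and the update (10). Together they let the total budget $C$ enter only through (12), where it is discounted by $h^2/\rho^2$.

## 5 Conclusion

We have determined how the regret of Matérn GP bandits depends on the direction of corruption, up to logarithmic factors, for both known and unknown budgets. The additive cost of upward corruption with finitely many arms carries over exactly up to smoothness two.

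Our results leave open the exact logarithmic factors, and the noiseless case with $C_-<1$. The lower bounds cover randomized algorithms only when the adversary sees the selected point. Finally, we make no claim of computational efficiency, and a practical construction of the nets in Lemma 2 would be useful.

## Appendix A: Statements of Existing Results

**Unrestricted corruption.** For $\Theta(1)\le C\le T^{1-\Omega(1)}$, Cai and Scarlett (2021, Thm. 3) prove that deterministic algorithms incur regret $\Omega(R^{\rm cor})$ for the Matérn kernel and $\Omega(C(\log T)^{d/2})$ for the SE kernel, even without noise.

For known $C$, Bogunovic et al. (2022) attain $O^*(\sqrt{T\gamma_T}+C\gamma_T^{3/2})$, where $\gamma_T$ is the maximum information gain. Kang et al. (2023) obtain a corruption term $C^{\frac1{d+1}}T^{\frac d{d+1}}$ for Lipschitz bandits. For linear bandits, the optimal corruption term is $dC$ up to logarithms, with stochastic rewards (He et al., 2022) or adversarial rewards (Di and Gu, 2026). None of these bounds distinguishes the two directions.

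**Upward corruption.** For finitely many arms with gaps $\Delta_i$, Feng et al. (2020) prove that several standard algorithms have expected regret $O\big(\sum_{i\ne i^*}\max\{B_i,\Delta_i^{-1}\log T\}\big)$. Here $B_i$ bounds the total corruption of arm $i$, and the rewards of the optimal arm $i^*$ are never lowered. This is the closest earlier result on our question. Our treatment of upward corruption for $\nu\le2$ is essentially their observation applied on a grid.

**Smooth parametrization.** Lemma 2 uses the following result, rescaled from the unit cube.

**Lemma 6** *(Yomdin–Gromov Algebraic Lemma; Gromov, 1987, §3.3; see Binyamini and Novikov, 2019, §1.1).* Let $X\subseteq[-1,1]^n$ be a semialgebraic set of dimension $d$, defined by polynomial equalities and inequalities whose degrees sum to at most $m$. Then $X$ is the union of the images of at most $K$ maps $(0,1)^d\to X$ of class $C^2$, all of whose partial derivatives of order at most two are bounded by $K$. The constant $K$ depends only on $(n,d,m)$, and not on the coefficients of the polynomials.

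## Appendix B: Proof of Lemma 1 (Local Approximation)

Extend $f$ to $\mathbb R^d$ so that $\int|\hat f(\xi)|^2(1+\|\xi\|^2)^{\nu+d/2}d\xi=O(1)$. Write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the frequencies $\|\xi\|\le1/\rho$. For any partial derivative $\partial^j$ of order $j$, Fourier inversion and the Cauchy–Schwarz inequality give

$$\|\partial^jf_{\rm hi}\|_\infty^2=O\Big(\int_{1/\rho}^\infty r^{2j-2\nu-1}dr\Big),\qquad\|\partial^jf_{\rm lo}\|_\infty^2=O\Big(1+\int_1^{1/\rho}r^{2j-2\nu-1}dr\Big).$$

For $j<\nu$, it follows that $\partial^jf_{\rm hi}$ is continuous and $O(\rho^{\nu-j})$. Similarly, $\partial^jf_{\rm lo}$ is $O(\rho^{\nu-j})$ for $j>\nu$, and $O(\sqrt{\log T})$ for $j=\nu$.

For the first part, let $P$ be the Taylor polynomial of degree $\lfloor\nu\rfloor\ge2$ of $v\mapsto f_{\rm lo}(x_0+\rho v)$ at zero. By the bounds above, $f(x_0+\rho v)-P(v)$ and its derivatives in $v$ of order at most two are $O(\rho^\nu)$ on the unit cube. In particular, the polynomial $f^*-P$ is $O(1)$ there, so its coefficients are $O(1)$. Dividing by $A\rho^\nu$ for a large constant $A$ gives the claim.

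For the second part, write $x^*=\sum_iw_ia_i$ as a convex combination of the vertices $a_i$ of $Q$. When we expand $f_{\rm lo}$ around $x^*$, the linear terms cancel, so

$$\sum_iw_i\Delta(a_i)\le2\|f_{\rm hi}\|_\infty+O\big(\rho^2\|\nabla^2f_{\rm lo}\|_\infty\big).$$

The right side is $O(\rho^\nu)$ for $\nu<2$, and $O(\rho^2\sqrt{\log T})$ for $\nu=2$. ∎

## Appendix C: Proof of Theorem 1 (Known Budgets)

We find $R\in[1,T]$ such that $R=T\epsilon_R=\Theta(\Phi)$. For $\epsilon>0$, define

$$M=C_-+\frac\lambda\epsilon,\qquad h=\Big(\frac M{T\epsilon}\Big)^{1/d},\qquad r=\Big(\frac{\max\{C,M\}}T\Big)^{\frac1{\nu+d}},$$

and consider the equation

$$\epsilon=h^\alpha r^{\nu-\alpha}.\tag{16}$$

Its right side is continuous and strictly decreasing in $\epsilon$. It diverges as $\epsilon\to0$, and it is at most $1$ at $\epsilon=1$ because $C+\lambda\le T$. Hence there is a unique solution $\epsilon\in(0,1]$. We fix this solution and set $R=T\epsilon$.

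**The solution equals $\epsilon_R$.** We have $r^{\nu+d}\ge M/T=\epsilon h^d=h^{\alpha+d}r^{\nu-\alpha}$. Thus $r\ge h$, with equality when $M\ge C$. If $M\ge C$, then $r=h=\epsilon^{1/\nu}\le1$. If $M<C$, then $r\le1$ because $C\le T$.

For $\nu\le2$, equation (16) reads $\epsilon=h^\nu=E(h)$. For $\nu>2$, it gives

$$Rr^{d+2}/h^2=Tr^{\nu+d}=\max\{C,M\}.$$

So $(Ch^2/R)^{1/(d+2)}$ equals $r$ when $M<C$, and is at most $r=h$ otherwise. In both cases $\rho(h)=r$, and again $\epsilon=E(h)$.

Since $Rh^d=M$, condition (3) holds with equality at $h$. Hence $h_R=h$ and $\epsilon_R=\epsilon$. We also have $1\le M\le R\le T$.

**The order of the solution.** Up to a constant factor, the right side of (16) is the largest of the three expressions obtained by replacing the pair $(M,\max\{C,M\})$ with

$$(\lambda/\epsilon,\ \lambda/\epsilon),\qquad(C_-,\ C),\qquad(\lambda/\epsilon,\ C).$$

To see this, note that each replacement can only decrease the pair. The first is within a factor of two of it when $\lambda/\epsilon\ge C$, and one of the other two is within a factor of two otherwise.

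Each expression is zero or a multiple of a negative power of $\epsilon$. So $\epsilon$ has the order of the largest of the three corresponding solutions:

$$\Big(\frac\lambda T\Big)^{\frac\nu{2\nu+d}},\qquad\Big(\frac{C_-}T\Big)^{\frac\alpha{\alpha+d}}\Big(\frac CT\Big)^{\frac{d(\nu-\alpha)}{(\nu+d)(\alpha+d)}},\qquad\Big(\frac\lambda T\Big)^{\frac\alpha{2\alpha+d}}\Big(\frac CT\Big)^{\frac{d(\nu-\alpha)}{(\nu+d)(2\alpha+d)}}.$$

Multiplied by $T$, these are the three terms of (1), with the convention $0^0=1$. Thus $R=\Theta(\Phi)$.

**Conclusion.** Theorem 3 with this $R$ gives the upper bound. For the lower bound, consider any algorithm. If it satisfies the hypothesis of Theorem 2, then $\mathrm{Reg}=\Omega(T\epsilon_R)=\Omega(R)$. If it does not, then some uncorrupted instance has $\mathbb P[R_T>R]>\frac14>\delta$, so $\mathrm{Reg}\ge R$. The bound $\Omega(C)$ from Section 4.2 holds in either case. ∎

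## Appendix D: Proof of Theorem 4 (SE Kernel)

**Lower bound.** In (6), take $\rho=\sqrt d$ and let $\chi$ be the indicator of the closed unit ball. The cutoff then equals one throughout $D$. Each $f_u$ is $k(\cdot,0)$ times a cubic polynomial whose coefficients are $O(\epsilon/h^2)$ when $h\le1$. Such products lie in the span of the derivatives of $k(\cdot,0)$ of order at most three, which is a finite-dimensional subspace of the RKHS. Hence $\|f_0\|_k+\|f_u\|_k=O(\epsilon/h^2)$.

For a small constant $c\le\kappa$, set

$$h=\max\Big\{\sqrt{R\rho^{d+2}/(\kappa C)},\ R^{-1/(d+2)}\Big\},\qquad\epsilon=\frac c{Rh^d}=\Theta(\epsilon_R^{\rm SE}).$$

Then $\epsilon\le ch^2$, so the functions lie in $\mathcal F_k(B)$. The first condition of (7) holds when $T$ and $C/R$ are large enough, and the other two hold by construction. Lemma 3 gives $\Omega(T\epsilon_R^{\rm SE})$. The proof of $\Omega(C)$ in Section 4.2 applies unchanged.

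**Upper bound.** For each fixed $\nu$, the SE spectral density is at most a constant times the Matérn-$\nu$ spectral density. The SE ball of radius $B$ therefore lies in a Matérn ball of constant radius, and Theorem 3 applies with any $\nu>2$.

As $\nu\to\infty$, the exponents of the three expressions in (4) converge to those of $\lambda/R$, $(\lambda/R)^{2/(d+2)}$ and $(\lambda/R)(C/R)^{d/2}$. For $R\le C\le T$, a sufficiently large constant $\nu$ thus gives

$$\epsilon_R=O\big(T^{\omega/2}(R^{-1}+\epsilon_R^{\rm SE})\big).$$

The same bound holds for $C<R$, since (4) is nondecreasing in $C$ and $\epsilon_R^{\rm SE}\le1/R$ at $C=R$. The second part now follows from $T/R\le R$.

**The dimension threshold.** For $d\le2$, take $R=\sqrt T$. Then

$$T\epsilon_R^{\rm SE}\le\sqrt T\,(C/\sqrt T)^{d/2}\le\max\{\sqrt T,C\},$$

and the second part gives the required guarantee.

For $d\ge3$, suppose that an algorithm attains $O(T^\omega(\sqrt T+C))$ for all $C$, with $\omega$ small. For large $T$, it satisfies the hypothesis of Theorem 2 with $R=T^{1/2+2\omega}$. At $C=R^{\frac{d+4}{d+2}}$, the first part gives regret at least $T^{\frac{d+1}{d+2}-O(\omega)}$, while the assumed guarantee is $T^{\frac{d+4}{2d+4}+O(\omega)}$. Since $2d+2>d+4$, these are incompatible for small enough $\omega$. ∎
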